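# A sharp square-root law for minimum-regret unit commitment in microgrids with lossless storage and equal full-load costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an islanded microgrid with switchable generators must lose, in the worst case, against a prescient operator. The microgrid has one lossless storage unit whose power limits do not bind. Its generators have the same cost per unit of energy at full load and can jointly cover the peak net load. The forecast is an arbitrary piecewise constant interval forecast, and the storage capacity and the forecast intervals grow in proportion to a parameter $n$. We prove that a scalar backward recursion gives the minimum regret over all deterministic causal controllers up to $O(n^{1/4})$. An explicit condition on the forecast decides whether this regret is $\Theta(\sqrt n)$ or $O(\log n)$. In the first case, constant droop setpoints with an explicit hysteresis rule are asymptotically optimal for identical generators, and asymptotically within a factor $\sqrt2$ of optimal otherwise. In the same case, load-following setpoints and commitments fixed in advance each force regret of order $n$.

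**Index terms.** Operation control, unit commitment, minimum regret, energy storage, microgrids.

## I. Introduction

A conventional generator is cheapest per unit of energy at full load, and each start costs money. A microgrid with storage should therefore run its generators in batches and store what the load does not take. However, stored fuel energy is wasted if renewable infeed later fills the storage. An operator who knows the future can avoid this conflict, while a causal operator must choose between frequent starts and the risk of waste.

Load-following and cycle-charging rules have long been compared with prescient dispatch by simulation [3]. Competitive ratios are known for online commitment without storage [4], [5] and for storage without commitment [6]. Square-root regret for storage control has been obtained against the best fixed policy in a given class [7], which is a weaker benchmark than prescience. Minimax-regret unit commitment [8] and multistage robust unit commitment with storage [9] are treated numerically, with commitments fixed before the uncertainty is revealed.

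Pratap, Hofmann and Hans [1], building on the saturating droop model of [2], ask for one control that is close to optimal in every scenario. They prove that constant setpoints are optimal in every scenario if the generators are always on and the units are suitably homogeneous. With switching, they leave the minimum-regret problem unsolved. They observe a gap to the prescient controller and suggest that shorter, more intensive generator runs could explain it.

We solve the causal version of this problem to leading order, in the regime where a switch is cheap compared with filling the storage. We assume lossless storage with non-binding power limits, equal full-load costs and sufficient generating capacity. The results are as follows.

1. For every piecewise constant interval forecast, the minimum regret equals the value of a scalar recursion up to $O(n^{1/4})$ (Theorem 1). The lower bound covers all deterministic causal controllers, including model predictive ones.
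2. Constant setpoints still suffice, but they must give the generators priority over the storage. This reverses the order used in [1].
3. For identical generators, both the recursion and an asymptotically optimal commitment rule are explicit. For other fleets, the explicit rule loses at most a factor $\sqrt2$ in the leading term.

To our knowledge, neither the order nor the leading term of this regret was known. Several ingredients have familiar origins. The square-root trade-off goes back to the economic order quantity [10]; online lot sizing with holding costs is studied in [11]. Tracking the cumulative output of a relaxed solution is the idea behind sum-up rounding [12]. Guarding against an adversary who may stop at any time is the threat-based principle of [13]. Staggered level thresholds are common engineering practice, and minimum switching under a constant disturbance is studied in [14].

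Sections II and III give the model and the problem. Section IV contains the solution. Section V evaluates it for a constant forecast and compares it with the formulations of [1].

## II. Microgrid model

### A. Preliminaries

We write $a^+=\max(a,0)$ and $\operatorname{sat}(l,a,u)=\min(u,\max(l,a))$, taken element-wise for vectors. A *run* is a set of consecutive time steps. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on all fixed data, including the forecast profile, but not on $n$, the controller or the scenario. Throughout, $n$ is sufficiently large.

### B. Model

We use the model of [1], [2] with one lossless storage unit. Energy is measured from the lower storage limit, in units of power times one sampling step. For $k=1,\dots,N$,

$$
\begin{aligned}
p_{\rm t}(k)&=\operatorname{diag}(\delta_k)\operatorname{sat}\big(p_{\rm t}^{\min},\,u_{\rm t}(k)+\chi_{\rm t}\rho_k,\,p_{\rm t}^{\max}\big),\\
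p_{\rm s}(k)&=\operatorname{sat}\big(\max(p_{\rm s}^{\min},x_{k-1}-E),\,u_{\rm s}(k)+\chi_{\rm s}\rho_k,\,\min(p_{\rm s}^{\max},x_{k-1})\big),\\
p_{\rm r}(k)&=\operatorname{sat}\big(\mathbf 0,\,u_{\rm r}(k)+\chi_{\rm r}\rho_k,\,w_{\rm r}(k)\big),\\
0&=\mathbf 1^{\sf T}p_{\rm t}(k)+p_{\rm s}(k)+\mathbf 1^{\sf T}p_{\rm r}(k)+\mathbf 1^{\sf T}w_{\rm d}(k),\\
x_k&=x_{k-1}-p_{\rm s}(k).
\end{aligned}\tag{1}
$$

The subscripts t, s and r denote conventional, storage and renewable units. The controls are the commitment $\delta_k\in\{0,1\}^{n_{\rm t}}$ and the unrestricted setpoints $u(k)$. The inverse droop gains $\chi$ are positive, $\rho_k$ is the frequency deviation, and $x_k\in[0,E]$ is the stored energy. The disturbance $w(k)$ consists of the load $w_{\rm d}(k)\le \mathbf 0$ and the available infeed $\mathbf 0\le w_{\rm r}(k)\le p_{\rm r}^{\max}$. The limits satisfy $\mathbf 0\le p_{\rm t}^{\min}<p_{\rm t}^{\max}$ and $p_{\rm s}^{\min}<0<p_{\rm s}^{\max}$.

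A step is *feasible* if some $\rho_k$ solves (1). The powers are then unique, because each is nondecreasing in $\rho_k$. We put

$$
g_k=\mathbf 1^{\sf T}p_{\rm t}(k),\qquad P(\delta)=\delta^{\sf T}p_{\rm t}^{\max},\qquad \bar P=P(\mathbf 1).
$$

## III. Causal minimum-regret control problem

### A. Uncertainty model

A *scenario* is any sequence with $w^{\min}(k)\le w(k)\le w^{\max}(k)$. The net load $d_k=-\mathbf 1^{\sf T}w_{\rm d}(k)-\mathbf 1^{\sf T}w_{\rm r}(k)$ can then take any value in an interval $[\underline d_k,\overline d_k]$.

The horizon consists of a fixed number $T$ of forecast intervals with $n$ steps each. On each of them, the bounds are constant and independent of $n$. The multiples of $n$ are called *breakpoints*. We set

$$
N=nT,\qquad E=n\bar E,\qquad x_0=n\bar x,
$$

with fixed $\bar E>0$ and $\bar x\in[0,\bar E]$. This is the model of [1] with sampling time $1/n$ and unchanged cost weights.

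### B. Operating cost

Write $\|\delta-\delta'\|=C_{\rm sw}^{\sf T}|\delta-\delta'|$ and $\bar C=\|\mathbf 1\|$. For a given $\delta_0$, the cost is that of [1]:

$$
J=\sum_{k=1}^N\Big(C_{\rm t}^{\sf T}p_{\rm t}(k)+C_{\rm on}^{\sf T}\delta_k+\|\delta_k-\delta_{k-1}\|+C_{\rm s}p_{\rm s}(k)\Big).
$$

The weights satisfy $C_{{\rm on},i}>0$, $C_{{\rm sw},i}>0$ and $0\le C_{\rm s}\le C_{{\rm t},i}$. We make three standing assumptions.

- **(A1)** All generators have the same full-load cost $c=C_{{\rm t},i}+C_{{\rm on},i}/p^{\max}_{{\rm t},i}$.
- **(A2)** They can cover the net load: $\overline d_k\le\bar P$ for all $k$.
- **(A3)** The storage power limits do not bind: $p_{\rm s}^{\min}\le\underline d_k-\bar P$ and $\overline d_k\le p_{\rm s}^{\max}$ for all $k$.

Ratings, minimum outputs and switching costs may differ between generators. We use the quantities

$$
\beta=\min_i \frac{C_{{\rm on},i}}{p^{\max}_{{\rm t},i}},\qquad \Delta=\bar P+\max_k(-\underline d_k)^+,\qquad h=\lfloor E/\Delta\rfloor-1 .
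$$

Note that $0<\beta\le c-C_{\rm s}$ and $h=\Theta(n)$, and that $x$ changes by at most $\Delta$ per step.

### C. Minimum-regret operation

A *causal controller* chooses $(\delta_k,u(k))$ as a deterministic function of the forecast and of $w(1),\dots,w(k-1)$. It must be feasible in every scenario. Let $J^*(w)$ be the optimal cost when the scenario $w$ is known in advance.

**Problem 1.** Determine

$$
R_n=\inf_{\pi\ \text{causal}}\ \sup_w\ \big(J(\pi,w)-J^*(w)\big),
$$

and find a controller that attains it to leading order.

The supremum is called the *regret* of $\pi$. Restricting $\pi$ to fixed trajectories gives the minimum-regret problem of [1].

## IV. Solution approach

We first express the regret through the fuel energy that is stored ahead of need. We then find the least switching cost that keeps this energy within a band. Finally, we choose the width of the band over time.

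### A. Constant setpoints and the excess cost

Consider a reference system that generates only what the storage cannot supply. Its level $y$ and its generation $r$ are

$$
y_0=x_0,\qquad y_k=\operatorname{sat}(0,y_{k-1}-d_k,E),\qquad r_k=(d_k-y_{k-1})^+ .\tag{2}
$$

For any feasible trajectory of (1), let $\hat x_0=x_0$ and $\hat x_k=\min(E,\hat x_{k-1}+g_k-d_k)$. Then $\hat x\ge x\ge0$, and hence $\hat x\ge y$. We have $\hat x=x$ if infeed is curtailed only at steps that end with full storage.

The *lead* $z_k=\hat x_k-y_k\ge0$ obeys

$$
z_k=z_{k-1}+g_k-r_k-o_k,\tag{3}
$$

with the *overflow*

$$
o_k=(\hat x_{k-1}+g_k-d_k-E)^+-(y_{k-1}-d_k-E)^+\ge0 .
$$

Note that $o_k>0$ implies $\hat x_k=E$, and that $y_k=E$ implies $z_k=0$. Define the part-load cost

$$
I_k=\sum_i \frac{C_{{\rm on},i}}{p^{\max}_{{\rm t},i}}\big(p^{\max}_{{\rm t},i}\delta_{k,i}-p_{{\rm t},i}(k)\big)\ \ge\ \beta\,(P(\delta_k)-g_k)\ \ge\ 0
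$$

and the *excess cost*

$$
X=\sum_{k=1}^N\big(\|\delta_k-\delta_{k-1}\|+I_k+c\,o_k\big)+(c-C_{\rm s})z_N .\tag{4}
$$

With $\rho^\circ=p_{\rm s}^{\min}/\chi_{\rm s}$, our setpoints are

$$
u_{\rm t}=p_{\rm t}^{\max}-\rho^\circ\chi_{\rm t},\qquad u_{\rm r}=p_{\rm r}^{\max}-\rho^\circ\chi_{\rm r},\qquad u_{\rm s}=0 .\tag{5}
$$

Only $u_{\rm t}$ differs from the choice in [1].

**Lemma 1.**

(a) Under (5), steps of the following two kinds are feasible, have $I_k=0$ and preserve $x=\hat x$:

- a step with $\delta_k=\mathbf 0$ and $x_{k-1}\ge d_k$;
- up to $h$ consecutive steps that start from a level $x<\bar P$, provided that the commitments keep the solution of $z_k=z_{k-1}+P(\delta_k)-r_k$ nonnegative. These steps have $o_k=0$.

(b) Every feasible trajectory satisfies $J-J^*\ge X-O(1)$. If $x=\hat x$, then also $J-J^*\le X$.

*Proof.* (a) Suppose that $0\le x_{k-1}+P(\delta_k)-d_k\le E$. By (A3), $\rho_k=(d_k-P(\delta_k))/\chi_{\rm s}\ge\rho^\circ$ solves (1), with the enabled generators at full load and no curtailment. If instead $\delta_k=\mathbf 0$ and $x_{k-1}-d_k>E$, then some $\rho_k<\rho^\circ$ solves (1) with $x_k=E$. This covers steps of the first kind.

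For the second kind, $x_{k-1}+P(\delta_k)-d_k\le\bar P+h\Delta\le E$. The same quantity equals $z_{k-1}+P(\delta_k)-r_k+(y_{k-1}-d_k)^+$, which is nonnegative.

(b) By (A1),

$$
J=\sum_k\big(cg_k+I_k+\|\delta_k-\delta_{k-1}\|\big)+C_{\rm s}(x_0-x_N).
$$

Put $J^0=c\sum_kr_k+C_{\rm s}(x_0-y_N)$. Summing (3) gives $J-J^0\ge X\ge0$, with $J-J^0=X$ if $x=\hat x$. It remains to show $J^*\le J^0+O(1)$.

A prescient operator can use (5) and keep all generators off until $x_{k-1}<d_k$. It then opens a window of $h$ steps, cut off at $N$. It runs all generators for the least number $m$ of steps such that $z_{k-1}+m\bar P$ covers the sum of $r$ over the window. Since $r\le\bar P$, these steps fit into the window and $z$ stays nonnegative. At the end of the window $z<\bar P$, and the procedure is repeated. There are $O(1)$ windows, and each accounts for at most $2\bar C+c\bar P$ in (4). ∎

### B. Unit commitment within an energy band

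Fix $D\in(0,\bar P]$. In each step of the *band game*, the controller chooses $\delta_k$ and an adversary then chooses $r_k\in[0,D]$. The state moves by

$$
z_k=z_{k-1}+P(\delta_k)-r_k .
$$

Let $s_D(q,m)$ be the least worst-case value of $\sum_{k=2}^m\|\delta_k-\delta_{k-1}\|$, over all starting points and strategies that guarantee $z_0,\dots,z_m\in[0,q]$. It is infinite if there are none. Otherwise the minimum is attained, because the cost takes finitely many values.

The adversary can play two games in succession, so $s_D$ is superadditive in $m$. We may therefore define

$$
\phi_D(q)=\lim_{m\to\infty}\frac{s_D(q,m)}m=\sup_m\frac{s_D(q,m)}m .
$$

For an explicit strategy, give each pair of commitments with $P(\delta)<D$ and $P(\delta')>0$ the weight

$$
\kappa(\delta,\delta')=2\|\delta-\delta'\|\left(\frac1{D-P(\delta)}+\frac1{P(\delta')}\right)^{-1}.\tag{6}
$$

A *ladder* is a simple path $\mathbf 0=\delta^0,\dots,\delta^L$ along such pairs with $P(\delta^L)\ge D$. Let $\lambda_D$ be the least total weight of a ladder, and let $\kappa_1,\dots,\kappa_L$ be the weights along a minimizer.

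The *ladder rule* of width $q$ uses $\alpha=\lambda_D/q$ and the marks

$$
\zeta_L=\bar P,\qquad \zeta_{j-1}=\zeta_j+\bar P+\kappa_j/\alpha .
$$

It starts with $\delta^L$. After a step with $\delta^j$, it changes to $\delta^{j+1}$ if $j<L$ and $z\le\zeta_{j+1}$. It changes to $\delta^{j-1}$ if $j>0$ and $z\ge\zeta_{j-1}$.

Let $b\ge1$ be a sufficiently large constant that depends only on the generators. A *rate* is a family of nonincreasing functions $\psi_D:(0,\infty)\to[0,\infty]$ with $\psi_D(q)\le b/q$ for $q\ge b$. We call a rate

- *achievable* if, whenever $\psi_D(q)<\infty$, for all $m$ and all $z_0\in[0,\bar P]$ some strategy keeps $z$ in $[0,q+b]$ for $m$ steps at cost at most $m\psi_D(q)+b$;
- *unavoidable* if $s_D(q,m)\ge m\psi_D(q+b)-b$ for all $q$ and $m$.

**Proposition 1.**

(a) The rate $\lambda_D/q$ is achieved by the ladder rule.

(b) The family $\phi$ is a rate that is both achievable and unavoidable.

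(c) For every fleet, $\phi_D(q)\ge\lambda_D/(2q)$.

(d) If all generators have the same rating $p$ and the same switching cost $C_{\rm sw}$, then $\phi_D(q)\ge\lambda_D/q$. In this case, with $L=\lceil D/p\rceil$,

$$
\lambda_D=\frac{2C_{\rm sw}}{D+p}\sum_{j=1}^{L}jp\,\big(D-(j-1)p\big).\tag{7}
$$

*Proof.* (a) A step changes $z$ by at most $\bar P$. By induction, $\delta^j$ is always entered with $|z-\zeta_j|\le\bar P$. The state cannot fall under $\delta^L$ or rise under $\delta^0$, so it stays in $[0,q+(L+2)\bar P]$.

Before a change from $\delta^{j-1}$ to $\delta^j$, the state has fallen by at least $\kappa_j/\alpha$ since the previous change, at speed at most $D-P(\delta^{j-1})$. Before the reverse change, it has risen by at least $\kappa_j/\alpha$, at speed at most $P(\delta^j)$. These two changes alternate. By (6), each pair of them takes at least $2\|\delta^j-\delta^{j-1}\|/\alpha$ steps, and it costs $2\|\delta^j-\delta^{j-1}\|$. The total cost is thus at most $\alpha m+L\bar C$.

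(b) By (a), $\phi$ is a rate. Suppose $s_D(q,m)<\infty$, and let $z^*$ be an optimal starting point. From any state in $[0,q+\bar P]$, enable all generators while $z<z^*$, or disable all while $z>z^*+\bar P$. This needs no switching, and the state cannot jump across $[z^*,z^*+\bar P]$. If it arrives there, play the optimal strategy, shifted by $z-z^*$, for $m$ steps.

Such a round stays in $[0,q+\bar P]$ and costs at most $s_D(q,m)+\bar C\le m\phi_D(q)+\bar C$. Hence $\phi$ is achievable. Each completed round lasts at least $m$ steps, so repeating rounds gives

$$
m\,\phi_D(q+\bar P)\le s_D(q,m)+2\bar C .
$$

Hence $\phi$ is unavoidable.

(c) Put $\alpha=\lambda_D/q$. Let $\Lambda(\delta)$ be the least weight of a path from $\delta$ to $\{P\ge D\}$, and let $\xi(\delta)=\min(\Lambda(\delta),\lambda_D)/\alpha$. Then $0\le\xi\le q$, $\xi(\mathbf 0)=q$, and $\xi=0$ on $\{P\ge D\}$. By (6), for all $\delta'$,

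$$
\begin{aligned}
\alpha\big(\xi(\delta)-\xi(\delta')\big)&\le2\|\delta-\delta'\|\,(D-P(\delta))&&\text{if }P(\delta)<D,\\
\alpha\big(\xi(\delta')-\xi(\delta)\big)&\le2\|\delta-\delta'\|\,P(\delta)&&\text{if }P(\delta)>0 .
\end{aligned}\tag{8}
$$

The adversary plays $r=D$ if $P(\delta)<D$ and $z\le\xi(\delta)$, and $r=0$ otherwise. Every step then moves $z$ away from $\xi(\delta)$ at a positive speed, which is $D-P(\delta)$ downward or $P(\delta)$ upward.

Take a maximal run of steps in one direction, numbered $1,\dots,M$, that is followed by a step $M+1$ in the other direction. Let $v_l$ be the least speed among steps $1,\dots,l$. Call $i$ a *record* if $i=1$ or $v_i<v_{i-1}$.

In a downward run, $z_{i-1}-z_M\le\xi(\delta_i)-\xi(\delta_{M+1})$. In an upward run, the inequality holds with both differences reversed. For a record $i$, telescope this difference of $\xi$ through the later records. By (8) and the triangle inequality,

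$$
\alpha\sum_{l=i}^Mv_l\le\alpha|z_M-z_{i-1}|\le2\sum_{l=i}^Mv_l\|\delta_{l+1}-\delta_l\| .
$$

The sequence $1/v_l$ is nondecreasing and jumps only at records. It is therefore a nonnegative combination of the indicators of the tails $\{l\ge i\}$, with $i$ a record. The same combination of the last inequalities gives

$$
\alpha M\le2\sum_{l=1}^M\|\delta_{l+1}-\delta_l\| .
$$

Different runs use different switches, and the final run has bounded length. Hence $\phi_D(q)\ge\alpha/2$.

(d) Consider the ladder that adds one generator at a time. Its weights $\kappa_j$ sum to the right side of (7), which we call $\lambda'$. They satisfy

$$
\kappa_j\le2C_{\rm sw}\min\big(jp,\,D-(j-1)p\big).
$$

Put $\alpha=\lambda'/q$ and $\xi_j=\sum_{l>j}\kappa_l/\alpha$, so that $\xi_0=q$ and $\xi_L=0$. For $0\le j\le L$, let $\Psi_j$ be continuous on $[0,q]$, with slope $-\alpha/(D-jp)$ on $(0,\xi_j)$ and slope $\alpha/(jp)$ on $(\xi_j,q)$. Choose the additive constants so that $f_j=\Psi_{j-1}-\Psi_j$ has $f_j(\xi_j)=C_{\rm sw}$. For $j>L$, put $\xi_j=0$ and $\Psi_j=\Psi_L$.

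We claim that $|f_j|\le C_{\rm sw}$. On $[\xi_j,\xi_{j-1}]$, (6) shows that $f_j$ falls from $C_{\rm sw}$ to $-C_{\rm sw}$. If $j>1$, it rises on $[\xi_{j-1},q]$ by

$$
\frac{\sum_{l<j}\kappa_l}{j(j-1)p}\le C_{\rm sw}.
$$

If $j<L$, it rises on $[0,\xi_j]$ by

$$
\frac{p\sum_{l>j}\kappa_l}{(D-(j-1)p)(D-jp)}\le\frac{2C_{\rm sw}(L-j)p}{D-(j-1)p}\le2C_{\rm sw},
$$

where we used $D>(L-1)p$. This proves the claim.

Use the adversary of (c), with threshold $\xi_j$ when $j$ generators are enabled. Each step raises the current $\Psi_j(z)$ by at least $\alpha$. By the claim, a change of commitment lowers it by at most the switching cost. The $\Psi_j$ are bounded, so $\phi_D(q)\ge\lambda'/q\ge\lambda_D/q$. Finally, (a) gives $\lambda'/(q+b)\le\lambda_D/q$ for all $q$, so $\lambda'=\lambda_D$. ∎

### C. Band widths and the minimum regret

Let $\underline y$ be the reference level (2) in the scenario $d=\overline d$. Every scenario has $y\ge\underline y$. Call step $k$ *critical* if $\overline d_k>\underline y_{k-1}$. Generation can be needed only at critical steps, and these have $\underline y_k=0$ and $\overline d_k>0$.

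The largest possible surplus between times $k$ and $j$ is $B(k,j)=-\sum_{i=k+1}^j\underline d_i$. Define

$$
\sigma_k=\max_{k\le j\le N}\ \min\Big\{-B(k,j),\ E-\max_{k\le i\le j}B(k,i)\Big\}\ \ge 0 .\tag{9}
$$

This much energy can be stored at time $k$ with the certainty that it will be consumed before any overflow. A critical step is *exposed* if $\sigma_k=0$.

For an exposed step $k$, we define three quantities.

- The *filling time* $\tau(k)$ is the first $j\le N$ with $B(k,j)\ge E$, or $\infty$ if there is none. Exposure means that $B(k,j)\ge0$ before this time.
- The *price of waste* is $\gamma_k=c$ if $\tau(k)<\infty$, and $\gamma_k=c-C_{\rm s}$ otherwise.
- Let $Y_k(\cdot)$ solve (2) with $d=\overline d$, starting from level $E$ at time $\tau(k)$. The *return time* $\theta(k)$ is its first zero. If it has no zero, or if $\tau(k)=\infty$, put $\theta(k)=N$.

Given a rate $\psi$, define $V=V^\psi$ by $V_N=0$ and

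$$
V_{k-1}=\begin{cases}\displaystyle\inf_{q>0}\ \max\big\{V_k+\psi_{\overline d_k}(q),\ V_{\theta(k)}+\gamma_kq\big\},&k\text{ exposed},\\[1mm] V_k,&\text{otherwise}.\end{cases}\tag{10}
$$

The two entries correspond to the two options of the adversary. It can keep the generators switching. Alternatively, it can waste the lead, after which it must wait until $\theta(k)$ to do further harm.

At exposed steps, the band width is $Q_k=(V_{k-1}-V_{\theta(k)})/\gamma_k$. Since $\psi$ is nonincreasing, (10) gives

$$
\psi_{\overline d_k}(q)\le V_{k-1}-V_k\ \text{ for }q>Q_k,\qquad \psi_{\overline d_k}(q)\ge V_{k-1}-V_k\ \text{ for }0<q<Q_k .\tag{11}
$$

For the rate $\lambda_D/q$ we write $U$ instead of $V$. At exposed steps, (10) then becomes

$$
U_{k-1}=\tfrac12\Big(U_k+U_{\theta(k)}+\sqrt{(U_k-U_{\theta(k)})^2+4\gamma_k\lambda_{\overline d_k}}\Big).\tag{12}
$$

**Theorem 1.** Assume (A1)–(A3), and fix any forecast as in Section III-A.

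(a) The minimum regret is
$$R_n=V^\phi_0+O(n^{1/4}).$$
A controller with the constant setpoints (5) attains this value up to $O(n^{1/4})$.

(b) The controller of Section IV-D with ladder rules has regret at most $U_0+O(n^{1/4})$, and $R_n\ge U_0/\sqrt2-O(n^{1/4})$. If the generators have equal ratings and equal switching costs, then
$$R_n=U_0+O(n^{1/4}).$$

(c) The number of exposed steps is either $\Theta(n)$ or $O(1)$. In the first case $R_n=\Theta(\sqrt n)$, and in the second $R_n=O(\log n)$.

The proof occupies the rest of this section. We write $\eta=n^{1/4}$.

**Lemma 2.** The following hold for every rate.

(a) The critical steps form $O(1)$ runs. So do the exposed steps, and their number is $\Theta(n)$ or $O(1)$. For any $\nu>0$, the steps at which $\sigma_k$ lies in a given subinterval of $(0,\nu]$ form $O(1)$ runs of total length $O(1+\nu)$.

(b) Along the exposed steps, $\theta$ is nondecreasing, $\gamma$ is nonincreasing, and $\theta(k)\ge\min(N,k+h)$. Moreover, $0\le V_k-V_l=O(\sqrt{l-k})$ for $k\le l$. In particular, $V_0$ and all $Q_k$ are $O(\sqrt n)$.

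(c) Let $0\le\nu=O(\sqrt n)$. Apart from $O(\sqrt n)$ *irregular* steps, which form $O(1)$ runs, every exposed step $a$ has the following property. If a scenario has $y_a\le\Delta$ and $y_j\ge E-\nu$ for some $j\ge a$, then $\gamma_a=c$. If it also has $y_{j'}\le\Delta$ for some $j'\ge j$, then $V_{j'}\le V_{\theta(a)}+O(\eta)$.

*Proof.* (a) At each breakpoint, $\underline y$ is $n$ times a constant. Within a forecast interval, the critical steps are therefore those with $k/n$ in a fixed final segment, which may be empty.

Since $B(k,\cdot)$ is monotone between breakpoints, both maxima in (9) may be restricted to $k$ and the later breakpoints. Thus $\sigma_k=nf(k/n)$ for a fixed function $f$ with finitely many affine pieces. This proves the claims about exposed steps.

For any such $f$, each piece contributes at most one run to the preimage of an interval. A nonconstant piece has $O(1+\nu)$ steps with $0<nf(k/n)\le\nu$. A constant piece has such steps only if $n=O(\nu)$. This proves the last claim.

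(b) Let $k<k'$ be exposed. Either $\tau(k)\le k'$, or $B(k,k')\ge0$ and hence $B(k,\cdot)\ge B(k',\cdot)$. In both cases $\tau(k)\le\tau(k')$. This gives the monotonicity of $\gamma$, and that of $\theta$ because (2) preserves order. The bound on $\theta(k)$ follows from $B(k,j)\le(j-k)\Delta$.

For $0<l-k\le h$ and $q\ge b$, backward induction in (10) gives

$$
V_k\le V_l+cq+(l-k)\,b/q .\tag{13}
$$

Take $q=b\sqrt{l-k}$. Longer ranges split into $O(1)$ such parts.

(c) Call $a$ irregular if $0<E-B(a,i)\le\nu+\Delta$ at some breakpoint $i\ge a$. The counting argument in (a) applies to these steps. Let $a$ be regular, and let $\mu$ be the least nonzero absolute value among the bounds $\underline d_k,\overline d_k$.

Before time $\tau(a)$ we have $B(a,\cdot)\ge0$, and so $y_i\le\Delta+B(a,i)$ by induction. Suppose $j<\tau(a)$. Then $B(a,\cdot)$ first reaches $E-\nu-\Delta$ at or before time $j$. It does so with slope at least $\mu$, and by regularity it reaches $E$ within the same forecast interval. In all cases, therefore, $\tau(a)\le j+O(\sqrt n)$ and $\gamma_a=c$.

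From time $j$ to time $j_1=\max(j,\tau(a))$ we have $y\ge E-O(\sqrt n)$, so $j'>j_1$. The update (2) preserves order and is nonexpansive. Hence $y\ge Y_a-O(\sqrt n)$ from $j_1$ on, and $Y_a(j')=O(\sqrt n)$.

The gap $Y_a-\underline y$ is nonnegative and nonincreasing. Before $\theta(a)$, it falls by at least $\mu$ at every critical step that follows another critical step. Thus $(j',\theta(a)]$ contains $O(\sqrt n)$ critical steps, in $O(1)$ runs. Since $V$ changes only at critical steps, (b) gives $V_{j'}\le V_{\theta(a)}+O(\eta)$. ∎

### D. The energy management system

Fix an achievable rate $\psi$, and apply Lemma 2(c) with $\nu=b+1+\max_kQ_k$. Divide the critical steps into *blocks*. Each block is a run of at most $h$ steps within one forecast interval. It has one of three types, which determines its width $q$.

1. The steps are not exposed, and $\lfloor\log_2(1+\sigma_k)\rfloor$ is constant. Put $q=b+\min\sigma_k$.
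2. The steps are exposed and irregular. Put $q=b+\eta$.
3. The steps are exposed and regular, $\gamma_k$ is constant, and each of $V_{k-1}$ and $V_{\theta(k)}$ varies by at most $\eta$. Put $q=1+\max Q_k$.

The minimum and maximum are taken over the block. By Lemma 2, we need $O(\log n)$ blocks of type 1, each of length $O(q)$. We need $O(1)$ blocks of type 2. We need $O(\eta)$ blocks of type 3, because both sequences are monotone with range $O(\sqrt n)$.

**Controller.** Use the setpoints (5), and keep all generators off by default. In each block, wait for the first step $a$, if any, with $x_{a-1}<\overline d_a$. From $a$ to the last step $e$ of the block, play the strategy that achieves $\psi$. Use $D=\overline d_a$, the width $q$ of the block, the state $z=x-y$ and the inputs $r_k$ from (2).

**Proposition 2.** This controller is feasible and has regret at most $V^\psi_0+O(\eta)$. If there are only $O(1)$ exposed steps, a variant has regret $O(\log n)$.

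*Proof.* At a start $a$ we have $z_{a-1}\le x_{a-1}<\bar P$ and $y_a\le\Delta$. Within the block, $r_k\in[0,D]$. At steps with the default action we have $x_{k-1}\ge\overline d_k$, either by the waiting rule or because $x\ge\underline y$. Lemma 1 thus gives feasibility and $I_k=0$, and it suffices to bound $X$.

Before the first start, $z=0$. An *episode* consists of the steps $a,\dots,a'-1$, where $a'$ is the next start, or $a'=N+1$ if there is none. Its switching cost is at most $(e-a+1)\psi_D(q)+O(1)$.

Let $F_k=\sum_{e<l\le k}o_l$. The only other contribution of the episode to (4) is its *waste* $W$. This is $cF_{a'-1}$, plus $(c-C_{\rm s})z_N$ for the last episode. By (3), $z_k+F_k$ is nonincreasing for $e\le k<a'$ and is at most $q+b$.

*Type 1.* The switching cost is $O(1)$. We show that $W=O(1)$ as well. Let $i$ be the last time in $[a,e]$ with $y_i\le\Delta$. Then $y_k\le\Delta+B(i,k)$ for $i\le k\le e$. Let $j$ attain the maximum that defines $\sigma_i$, so that

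$$
B(i,j)\le-\sigma_i,\qquad B(i,k)\le E-\sigma_i\quad(i\le k\le j).
$$

If $j\le e$, then $0\le y_j\le\Delta-\sigma_i$. Hence $q\le b+\Delta$ and $W=O(1)$.

Now let $j>e$. Since $z_e\le2b+\sigma_i$,

$$
x_k+F_k\le x_e+B(e,k)\le\Delta+2b+\sigma_i+B(i,k)\qquad(e\le k<a').
$$

An overflow at a time $k\le j$ has $x_k=E$, and hence $F_k\le\Delta+2b$. If $j\ge a'$, the episode is not the last, so this bounds $W$. If $j<a'$, then $z_j+F_j\le x_j+F_j\le\Delta+2b$, which again bounds $W$.

*Type 2.* The contribution is $O(\sqrt n/\eta)+c(q+b)=O(\eta)$.

*Type 3.* By (11), the switching cost is at most $V_{a-1}-V_e+O(1)$, which is $O(\eta)$. If $W=0$, the contribution is therefore at most $V_{a-1}-V_{a'-1}+O(1)$.

Only $O(1)$ of these episodes have $W>0$, because an episode with overflow lasts at least $h$ steps. For each of them we claim that

$$
W\le\gamma_a(q+b),\qquad V_{a'-1}\le V_{\theta(a)}+O(\eta).
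$$

Without overflow, the episode is the last one, and both claims are immediate. An overflow at time $j$ gives $y_j=E-z_j\ge E-\nu$. Both claims then follow from Lemma 2(c), with $j'=a'-1$ if $a'\le N$.

Since $q=Q_a+O(\eta)$ and $\gamma_aQ_a=V_{a-1}-V_{\theta(a)}$, such an episode contributes at most $V_{a-1}-V_{a'-1}+O(\eta)$.

The episodes are disjoint, there is at most one per block, and $V$ is nonincreasing. Summing gives $X\le V_0+O(\eta)$. If there are only $O(1)$ exposed steps, treat each as a block of type 1 with $q=b$. Then $X=O(\log n)$. ∎

### E. Lower bound for all causal controllers

**Proposition 3.** If $\psi$ is unavoidable, every causal controller has regret at least $V_0^\psi-O(\eta)$.

*Proof.* We construct a scenario step by step, fixing one disturbance $w(k)$ for each admissible net load. All terms in (4) are nonnegative, so we may collect them over disjoint time ranges.

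Divide all exposed steps into $O(\eta)$ blocks as in type 3, ignoring regularity. By default, play $d=\overline d$. Suppose that a block $[a,e]$ is reached with $y_{a-1}=\underline y_{a-1}$, as is the case for the first block. Play $d_a=D:=\overline d_a$, so that $y_a=0$.

For $a<k\le e$, step $k-1$ is exposed, which forces $\underline d_k\le0$. Every choice of $d_k\in[0,D]$ is therefore admissible, keeps $y_k=0$, and gives $r_k=d_k$. Put

$$
q=\min_{a\le k\le e}Q_k-b-1,\qquad \tilde z_k=z_a+\sum_{a<l\le k}\big(P(\delta_l)-d_l\big).
$$

By (3),

$$
0\le z_k\le\tilde z_k\le z_k+\frac1\beta\sum_{a<l\le k}(I_l+c\,o_l).\tag{14}
$$

*Case 1: $q>0$, and $\tilde z\le q$ on $[a,e]$ for all such choices.* The commitments then form a strategy in the band game. Since $\psi$ is unavoidable, (11) shows that some choice forces a switching cost of at least

$$
V_a-V_e-b=V_{a-1}-V_e-O(1).
$$

Play this choice.

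If Case 1 fails, some choice leads to $\tilde z_j\ge q$ at a time $j\in[a,e]$. Play it up to time $j$. Two cases remain.

*Case 2: $\sum_{a<l\le j}(I_l+c\,o_l)\ge\eta$.* We have already collected at least $V_{a-1}-V_e-O(1)$. Finish the block with $d=D$.

*Case 3: this sum is less than $\eta$.* By (14), $z_j\ge Q_j-O(\eta)$. Play $d=\underline d$ up to time $\min(\tau(j),N)$. Since $j$ is exposed, $r=0$ on these steps. By (3), their overflow plus the remaining lead is at least $z_j$. If $\tau(j)\le N$, the remaining lead is zero. In either case we collect at least

$$
\gamma_jz_j\ge V_{j-1}-V_{\theta(j)}-O(\eta).
$$

Then return to $d=\overline d$. At time $\theta(j)$, either the horizon ends or $y=\underline y=0$. Resume at the first block whose first step $a'$ exceeds $\theta(j)$, with $a'=N+1$ if there is none. Both $V_{a-1}-V_{j-1}$ and $V_{\theta(j)}-V_{a'-1}$ are $O(\eta)$. We have therefore collected at least $V_{a-1}-V_{a'-1}-O(\eta)$.

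In all three cases, the next block to be treated is reached with $y=\underline y$. Cases 1 and 2 occur $O(\eta)$ times. Case 3 occurs $O(1)$ times, because $\theta(j)\ge\min(N,j+h)$. The amounts telescope to $X\ge V_0-O(\eta)$, and Lemma 1(b) completes the proof. ∎

*Proof of Theorem 1.* Part (a) follows from Propositions 1(b), 2 and 3.

For (b), the upper bound follows from Propositions 1(a) and 2. Any rate that is at most $\phi$ is unavoidable. By Proposition 1, this applies to $\lambda_D/(2q)$ for every fleet, and to $\lambda_D/q$ for equal ratings and switching costs. By (12), halving $\lambda_D$ divides $U$ by $\sqrt2$. Proposition 3 now gives both lower bounds.

For (c), the dichotomy is Lemma 2(a), and the upper bounds follow from Lemma 2(b) and Proposition 2. At exposed steps, (12) gives

$$
U_{k-1}^2-U_k^2\ge(U_{k-1}-U_k)(U_{k-1}-U_{\theta(k)})=\gamma_k\lambda_{\overline d_k}.
$$

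With $\Theta(n)$ exposed steps, this yields $U_0=\Omega(\sqrt n)$, and (b) gives $R_n=\Omega(\sqrt n)$. ∎

## V. Analytical case study

### A. Constant forecast

Consider identical generators, initially empty storage, and $d_k\in[-G,D]$ for all $k$, with $G,D>0$. Every step is then exposed. Filling and emptying the storage takes

$$
H=\lceil E/G\rceil+\lceil E/D\rceil
$$

steps, and $\theta(k)=\min(N,k+H)$.

For $k\le N-H$, the sequence $(N-k)\sqrt{c\lambda_D/(H+1)}$ satisfies (12). For $k\ge N-H$, both this sequence and $U_k$ lie in $[0,2\sqrt{c\lambda_DH}]$. For $U_k$, this follows as in (13), with $\lambda_D$ in place of $b$ and any $q>0$. The recursion preserves order and commutes with adding a constant. Theorem 1(b) therefore gives

$$
\left|R_n-N\sqrt{\frac{c\lambda_D}{H+1}}\right|\le2\sqrt{c\lambda_DH}+O(n^{1/4}).
$$

For one generator of rating $p$, letting first $n$ and then $T$ grow, the minimum regret per step is asymptotic to

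$$
\sqrt{\frac{2\,c\,C_{\rm sw}}{E}\cdot\frac{pD}{p+D}\cdot\frac{GD}{G+D}} .
$$

For $L$ generators and $D=Lp$, (7) gives $\lambda_D=C_{\rm sw}\,p\,L(L+2)/3$. The ladder that switches all of them together has weight $C_{\rm sw}\,p\,L^2$, which is almost three times as much for large $L$.

### B. Comparison with the formulations of [1]

The minimum-regret problem of [1] uses one commitment trajectory for all scenarios. The energy management system of [1] uses load-following setpoints, which are (5) with $u_{\rm t}=p_{\rm t}^{\min}-(p_{\rm s}^{\max}/\chi_{\rm s})\chi_{\rm t}$. Either restriction changes the order of the regret.

**Proposition 4.** Suppose that there are $\Theta(n)$ exposed steps. A controller has regret $\Omega(n)$ if

(a) its commitments for the whole horizon are fixed in advance, or

(b) it uses the load-following setpoints, even with prescient commitments.

*Proof.* (a) By (3), feasibility for $d=\overline d$ requires $\sum_kP(\delta_k)\ge\sum_kr_k(\overline d)$. In the scenario $d=\underline d$, (3) and (4) then give

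$$
X\ge\beta\sum_k\big(P(\delta_k)-r_k(\underline d)\big)\ge\beta\sum_k\big(r_k(\overline d)-r_k(\underline d)\big).
$$

Every term of the last sum is nonnegative. It equals $\overline d_k$ whenever steps $k-1$ and $k$ are both exposed, which happens $\Theta(n)$ times.

(b) By (A3), these setpoints curtail infeed only at steps that end with full storage, so $x=\hat x$. A generator exceeds its minimum output only if the storage is in upper saturation. By (A3) again, this implies $x_k=z_k=0$ and $g_k\le d_k$.

Choose a run of $m+1=\Theta(n)$ exposed steps in one forecast interval. Play $\overline d$ up to and including its first step. For the next $m$ steps, play a fixed admissible net load $d^\circ$ with $0<d^\circ<\min_ip_{{\rm t},i}^{\max}$. Let $M$ be the total number of steps with

$$
P(\delta_k)-g_k\ge\varepsilon:=\min_i\big(p^{\max}_{{\rm t},i}-\max(p^{\min}_{{\rm t},i},d^\circ)\big)>0 .
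$$

These include every step at which the lead increases, and each of the $m$ steps that has $g_k>0$. Hence $md^\circ\le M\bar P$, and $X\ge\beta\varepsilon M=\Omega(n)$.

In both cases, Lemma 1(b) transfers the bound to the regret. ∎

### C. Role of the assumptions

Neither (A1) nor (A3) can simply be removed.

For (A1), take two generators of rating 1 with full-load costs $c_1<c_2$, and let $x_0=0$, $E=n$ and $T=2$. Let $d=0$ in the first interval and $d\in[0,2]$ in the second. If $x_n\ge n/2$, continuing with $d=0$ gives regret at least $(c_1-C_{\rm s})n/2-O(1)$. Otherwise, continuing with $d=2$ forces at least $n/2$ units of energy from the second generator, which a prescient operator never uses. The regret is then at least $(c_2-c_1)n/2-O(1)$.

For (A3), suppose that $\underline d_k\le0$ and $\overline d_k>p_{\rm s}^{\max}$ for all $k$. Some generator must then be enabled at every step, although the scenario $d=0$ needs none. The regret is again $\Omega(n)$.

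## VI. Conclusion

For lossless storage and under (A1)–(A3), recursion (10) gives the minimum regret of causal unit commitment up to $O(n^{1/4})$. This regret has order $\sqrt n$ exactly when, for a positive fraction of the time, generation may be needed and any fuel energy stored ahead of need may be wasted. In that case, constant full-load setpoints with a ladder of thresholds attain the leading term for identical generators, and come within a factor $\sqrt2$ of it for other fleets.

The results are asymptotic, and the constants in the error terms depend on the forecast. The minimum regret with storage losses or binding power limits remains open, as does a closed form of $\phi$ for unequal generators.
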